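# Tournaments not inducible with small margins

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can a committee express if none of its pairwise votes may be lopsided? For fixed odd $k$, the majorities of $k$ voters produce $n^{(k-o(1))n}$ tournaments on $n$ labelled alternatives. We show that, for odd $M<k$ and $n\to\infty$, requiring every margin to be at most $M$ lowers the exponent $k$ by at least $\frac{k-M}{2(M+1)}$ and by at most $\frac{k-M-1}{M+1}$. The two bounds are within a factor of two, and they coincide when only unanimous votes are forbidden. We also show that each reduction of the permitted margin leaves only a fraction $n^{-\Omega(n)}$ of the tournaments. This proves the conjecture of Chindelevitch and Harutyunyan that the margin hierarchy is strict at every level, and it answers their open problem on five voters: for almost every tournament that five voters produce, they can do so only by voting five to none on some pair. Finally, we determine all inclusions between the classes defined by an odd number of voters and a bound on the margin.

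**Keywords:** majority voting; tournaments; McGarvey's theorem; margins; asymptotic enumeration

## 1. Introduction

Suppose that an odd number $k$ of voters each rank the same $n$ alternatives. Their $k$ linear orders form a *profile*. Directing every pair from the alternative that most voters prefer to the other one gives a tournament $T$. We then say that $T$ is *$k$-inducible* and that the profile is a *witness* for $T$. Every tournament has a witness if enough voters are available (McGarvey 1953), but a committee of fixed size reaches very few of the tournaments on a long agenda.

A tournament records who wins each vote, but not by how much. The *margin* of an arc is the number of voters who agree with it minus the number who do not. A profile has *margin at most $M$* if all its arcs do, and *unit margin* if this holds with $M=1$. For odd $M\le k$, let $\mathcal I_{k,M}$ be the class of tournaments that have a $k$-voter witness of margin at most $M$. These classes form the *margin hierarchy*
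$$\mathcal I_{k,1}\subseteq\mathcal I_{k,3}\subseteq\dots\subseteq\mathcal I_{k,k}.$$

On short agendas the margin matters little. Five voters produce every tournament on twelve alternatives with unit margin (Chindelevitch and Harutyunyan 2026b). The same authors nevertheless conjectured that the hierarchy is strict for every odd $k$ (2026a, Conjecture 8.1), and they established two of the separations by computer. There are tournaments on nine vertices in $\mathcal I_{3,3}\setminus\mathcal I_{3,1}$, and the Paley tournament on nineteen vertices lies in $\mathcal I_{5,3}\setminus\mathcal I_{5,1}$. Whether five voters ever need a unanimous arc, that is, whether $\mathcal I_{5,3}\ne\mathcal I_{5,5}$, is Open problem 2 of their second paper.

We prove the conjecture, and we show that on long agendas the separating tournaments are the typical ones. Let $t_{k,M}(n)$ be the number of members of $\mathcal I_{k,M}$ on the vertex set $[n]=\{1,\dots,n\}$. For five voters we obtain
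$$t_{5,5}(n)=n^{(5+o(1))n},\qquad t_{5,3}(n)=n^{(19/4+o(1))n},\qquad t_{5,1}(n)\le n^{(4+o(1))n}.$$

Throughout, $k$ and $M$ are odd and fixed, $n\to\infty$, and implied constants may depend on $k$. For $M<k$ we put
$$\lambda=\frac{k-M}{2(M+1)},\qquad \Lambda=\frac{k-M-1}{M+1}.$$

### 1.1 Contributions

1. **A bound on the margin lowers the exponent by between $\lambda$ and $\Lambda$** (Section 3.1). For $M<k$ we have $n^{(k-\Lambda-o(1))n}\le t_{k,M}(n)\le n^{(k-\lambda+o(1))n}$. Here $\Lambda<2\lambda$, and $\Lambda=\lambda$ when $M=k-2$.

2. **The margin hierarchy is strict at every level** (Section 3.2). For $M<k$, only a fraction $n^{-\Omega(n)}$ of the members of $\mathcal I_{k,M+2}$ on $[n]$ belong to $\mathcal I_{k,M}$.

3. **Unit margin retains at least five eighths of the exponent** (Section 3.3). A second construction gives the lower exponent $(5k+3)/8$, which improves on $k-\Lambda$ when $M=1$ and $k\ge7$.

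4. **Voters and margins cannot be exchanged** (Section 3.4). For odd $M\le k$ and $M'\le k'$, we have $\mathcal I_{k,M}\subseteq\mathcal I_{k',M'}$ exactly when $k\le k'$ and $M\le M'$.

### 1.2 Related work

The closest work is the pair of papers by Chindelevitch and Harutyunyan (2026a, 2026b), which introduced the classes $\mathcal I_{k,M}$. Comparing the number of profiles with the number of tournaments goes back to Stearns (1959), and Bachmeier et al. (2019) applied it to small committees. That comparison takes no account of margins.

One of the profile counts we need is known. A profile has no unanimous arc exactly when the reverse of its last order extends the intersection of the other $k-1$. Brightwell's (1992) estimate of the expected number of linear extensions of a random order therefore counts the *profiles* of margin at most $k-2$, with a smaller error term than ours. What is new here is the count for smaller $M$ and the passage from profiles to tournaments.

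Several of our tools are borrowed. The upper bound uses the method of Kleitman and Winston (1982) for counting independent sets, and most of our work goes into verifying its hypothesis. The alternating polynomials in the lower bound come from the theory of neighbourly polytopes (Gale 1963). The markers of Section 2.2 resemble the separators of Brandt and Frank (2026), who proved that recognizing $k$-inducibility is NP-complete for $k\ge3$. They also use Ramsey theory to constrain witnesses, as we do in Section 3.4.

Section 2 collects the tools, Section 3 proves the results, and Section 4 lists what remains open. Appendix A proves the main lemma.

## 2. Preliminaries

Let $p_{k,M}(n)$ be the number of $k$-voter profiles on $[n]$ with margin at most $M$. Thus $p_{k,k}(n)=(n!)^k=n^{(k-o(1))n}$.

### 2.1 Voters that cancel

**Lemma 2.1 (alternation).** *If a sequence $s_1,\dots,s_k\in\{-1,1\}$ changes sign at most $M$ times, then $\left|\sum_i(-1)^is_i\right|\le M$.*

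*Proof.* The sequence has at most $M+1$ maximal constant runs, and each contributes $0$ or $\pm1$ to the sum. The sum is odd, while $M+1$ is even. ∎

**Corollary 2.2 (lines).** *Give every vertex $v$ an affine function $\ell_v:\mathbb R\to\mathbb R$. Suppose that voter $i$ ranks $u$ above $v$ whenever $(-1)^i\ell_u(i)>(-1)^i\ell_v(i)$. If $\ell_u\ne\ell_v$, then the arc between $u$ and $v$ has margin $1$. If in addition $\ell_u(i)=\ell_v(i)$, then this arc agrees with voter $i$.*

*Proof.* Write the vote of voter $i$ as $(-1)^is_i$, counting a vote for $u$ as $+1$. Then $s_i$ is the sign of $\ell_u(i)-\ell_v(i)$ whenever this number is non-zero. The function $\ell_u-\ell_v$ has at most one zero, so the sequence $(s_i)$ changes sign at most once, whichever value it takes at a zero. Lemma 2.1 gives margin $1$. If $\ell_u(i)=\ell_v(i)$, both values of $s_i$ give a total of $\pm1$, so the other votes sum to zero. ∎

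### 2.2 From profiles to tournaments

A tournament can have a great many witnesses. However, a few extra vertices make the tournament record almost the whole profile, and they do so without raising the margin.

**Lemma 2.3 (markers).** *For $M\le k$ we have $n^{-o(n)}\,p_{k,M}(n)\le t_{k,M}(n)\le p_{k,M}(n)$.*

*Proof.* The second inequality is immediate. For the first, put $b=\lceil\log n\rceil$, $z=\lceil n/b\rceil$ and $n'=n-kz$. Call the vertices of $[n']$ *original*, and split the others into sets $Z_1,\dots,Z_k$ of $z$ *markers* each. Give the original vertices the zero function, and give the markers of $Z_j$ the function $x\mapsto x-j$.

Let $\pi_1,\dots,\pi_k$ be a profile on $[n']$ of margin at most $M$. We extend it to $[n]$ by letting voter $i$ rank the vertices by decreasing value of $(-1)^i\ell_v(i)$. The ties are inside the sets $Z_j$ with $j\ne i$, and inside $[n']\cup Z_i$. Voter $i$ breaks them as follows.

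- Every $Z_j$, including $Z_i$, is listed in increasing order if $i$ is odd and in decreasing order if $i$ is even.
- The original vertices are listed as in $\pi_i$.
- The markers of $Z_i$ are placed so as to cut $\pi_i$ into blocks of at most $b$ vertices.

Arcs between original vertices keep their margins. Arcs inside a set $Z_j$ have margin $1$, and by Corollary 2.2 so do all remaining arcs. The resulting tournament is therefore in $\mathcal I_{k,M}$.

By Corollary 2.2 again, the arcs between $Z_i$ and $[n']$ agree with voter $i$. So the tournament determines the blocks of $\pi_i$ and their order, which leaves at most $b^n$ possibilities for $\pi_i$. Hence $t_{k,M}(n)\ge b^{-kn}p_{k,M}(n')$.

Finally, inserting vertices one at a time shows that $p_{k,M}(n)\le n^{k(n-n')}p_{k,M}(n')$. Both $b^{kn}$ and $n^{k(n-n')}$ are $n^{o(n)}$. ∎

### 2.3 Profiles as point sets

A sequence of $n$ points of $\mathbb R^k$ with no ties in any coordinate defines a profile, in which voter $i$ prefers the point with the larger $i$-th coordinate. We say that two points $x,y\in\mathbb R^k$ *clash* if
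$$\Bigl|\sum_{i=1}^k\operatorname{sgn}(y_i-x_i)\Bigr|>M,$$
where $\operatorname{sgn}0=0$. The profile has margin at most $M$ exactly when no two of its points clash. Our lower bounds come from well-spread distributions under which clashes are rare.

**Lemma 2.4 (sampling).** *Let $\mu$ be a probability distribution with density at most $D$ on a cube in $\mathbb R^k$ whose side does not depend on $n$. Suppose that, for $\mu$-almost every $x$, the points clashing with $x$ have measure at most $1/(2n)$. Then $p_{k,M}(n)\ge(n!)^kD^{-n}e^{-O(n)}$.*

*Proof.* Draw $n$ independent points from $\mu$. Almost surely there are no ties. Given the earlier points, each new point clashes with none of them with probability at least $1/2$. So the profile has margin at most $M$ with probability at least $2^{-n}$.

If the cube has volume $V$, then by symmetry the sequences defining any one profile have volume $V^n/(n!)^k$. That profile therefore has probability at most $(DV)^n/(n!)^k$, and the bound follows. ∎

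The upper bound rests on the following statement in the opposite direction, which is proved in Appendix A.

**Lemma 2.5 (large sets have many clashes).** *Fix $M<k$ and $0<\varepsilon<1$. For all sufficiently large $n$, every $R\subseteq[n]^k$ with $|R|\ge n^{k-\lambda+k\varepsilon}$ contains at least $n^{-1+\varepsilon/3}|R|^2$ ordered pairs that clash.*

## 3. Results

### 3.1 The number of tournaments with margin at most M

**Theorem 3.1.** *For fixed odd $k$ we have $t_{k,k}(n)=n^{(k-o(1))n}$. For fixed odd $M<k$,*
$$n^{(k-\Lambda-o(1))n}\;\le\;t_{k,M}(n)\;\le\;n^{(k-\lambda+o(1))n}.$$
*The same estimates hold for $p_{k,M}(n)$.*

*Proof.* By Lemma 2.3 it suffices to count profiles, and the case $M=k$ is then immediate.

**The upper bound.** Fix $0<\varepsilon<1$, and put $Q=n^{k-\lambda+k\varepsilon}$ and $\rho=n^{-1+\varepsilon/3}$. Represent a profile of margin at most $M$ by the $n$ rank vectors of its vertices. They form a set $A\subseteq[n]^k$ without clashes.

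Start with $R=[n]^k$ and $F=\emptyset$, and repeat the following step while $|R|\ge Q$. Take the point $x\in R$ that clashes with the most points of $R$, breaking ties by a fixed order.

- If $x\notin A$, delete $x$ from $R$.
- If $x\in A$, add $x$ to $F$, and delete from $R$ both $x$ and every point clashing with it.

At the end, $A\subseteq F\cup R$ and $|R|<Q$. The final set $F$ determines the whole run, since a selected point lies in $A$ exactly when it lies in $F$. In particular, $F$ determines the final $R$.

By Lemma 2.5, each addition to $F$ multiplies $|R|$ by at most $1-\rho$. Hence $|F|\le1+k\rho^{-1}\ln n=o(n)$, and there are $n^{o(n)}$ possible sets $F$. Given $F$, each of the $n$ rank vectors has at most $Q+|F|\le2Q$ possible values. Thus $p_{k,M}(n)\le n^{o(n)}(2Q)^n$. As $\varepsilon$ was arbitrary, the upper bound follows.

**The lower bound.** Put $d=M+1$ and let $0<\beta\le1$. Let $P$ be a random polynomial of degree at most $M$. Its $d$ coefficients, together with further numbers $u_1,\dots,u_k$, are independent and uniform in $[0,1]$. Let $\mu$ be the distribution of the point with coordinates
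$$x_i=(-1)^iP(i)+\beta u_i.$$

Given $u_1,\dots,u_d$, the vector $(x_1,\dots,x_d)$ is a translate of a fixed invertible linear image of the coefficients. It therefore has density $O(1)$ and determines $P$. Given these data, the remaining coordinates are independent, each with density at most $1/\beta$. So $\mu$ has density $O(\beta^{-(k-d)})$.

Suppose that two such points $x$ and $y$ have no ties and clash. Let $G$ be the difference of their polynomials, so that
$$(-1)^i(y_i-x_i)=G(i)+e_i,\qquad |e_i|\le\beta.$$
By Lemma 2.1 these numbers change sign more than $M$ times. Their signs therefore alternate along some indices $i_0<\dots<i_d$. Since $\deg G<d$, the divided difference of $G$ at these indices vanishes:
$$\sum_{a=0}^d(-1)^a\omega_aG(i_a)=0,\qquad \omega_a=\prod_{b\ne a}|i_a-i_b|^{-1}.$$
Using the alternation, we obtain
$$\sum_a\omega_a\,|G(i_a)+e_{i_a}|=\Bigl|\sum_a(-1)^a\omega_ae_{i_a}\Bigr|=O(\beta).$$
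So every $G(i_a)$ is $O(\beta)$, and by interpolation so is every coefficient of $G$. For fixed $x$, this event has probability $O(\beta^d)$.

Take $\beta=cn^{-1/d}$ with a small constant $c>0$. Then Lemma 2.4 applies with $D=O(n^{(k-d)/d})=O(n^{\Lambda})$. ∎

When $M=k-2$ we have $\lambda=\Lambda=1/(k-1)$, so the cost of forbidding unanimous arcs is determined.

**Corollary 3.2.** *For fixed odd $k\ge3$, the proportion of $k$-inducible tournaments on $[n]$ that have a $k$-voter witness with no unanimous arc is $n^{-(1/(k-1)+o(1))n}$. In particular, $\mathcal I_{5,3}\ne\mathcal I_{5,5}$.*

For a five-member panel this proportion is $n^{-(1/4+o(1))n}$. An observer who sees only the winners of its pairwise votes can therefore infer, for almost every possible outcome, that some vote was unanimous.

### 3.2 The margin hierarchy is strict at every level

For large $k$, the ranges that Theorem 3.1 gives for consecutive values of $M$ can overlap. We separate the levels by comparing them directly.

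**Theorem 3.3.** *For fixed odd $M<k$,*
$$t_{k,M}(n)\le n^{-(\lambda/k-o(1))n}\;t_{k,M+2}(n).$$
*Consequently $\mathcal I_{k,1}\subsetneq\mathcal I_{k,3}\subsetneq\dots\subsetneq\mathcal I_{k,k}$ for every odd $k\ge3$.*

*Proof.* Let $\mathcal P$ be a finite set of $k$-tuples, and let $\mathcal P_i$ be the set of $(k-1)$-tuples obtained from it by deleting the $i$-th entry. The inequality of Loomis and Whitney (1949) states that $|\mathcal P|^{k-1}\le\prod_i|\mathcal P_i|$. Apply it to the set of profiles on $[n]$ with margin at most $M$. For some $i$ it gives $|\mathcal P_i|\ge p_{k,M}(n)^{1-1/k}$.

Replacing voter $i$ by an arbitrary order changes each margin by at most $2$. So each of the $n!$ completions of each member of $\mathcal P_i$ has margin at most $M+2$, and
$$p_{k,M+2}(n)\ge n!\,p_{k,M}(n)^{1-1/k}.$$
Together with Theorem 3.1, this gives
$$\frac{p_{k,M}(n)}{p_{k,M+2}(n)}\le\frac{p_{k,M}(n)^{1/k}}{n!}\le n^{-(\lambda/k-o(1))n}.$$
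Lemma 2.3 transfers the bound to tournaments. ∎

### 3.3 More tournaments at unit margin

At $M=1$, the polynomial construction gives the exponent $(k+2)/2$. From seven voters on, it is better to arrange the voters in pairs with nearly opposite rankings.

**Theorem 3.4.** *For fixed odd $k\ge3$,*
$$n^{((5k+3)/8-o(1))n}\le t_{k,1}(n)\le n^{((3k+1)/4+o(1))n}.$$

*Proof.* The upper bound is Theorem 3.1. For the lower bound, write $k=2m+1$ and let $0<\beta\le\alpha\le1$. Take $a,b_1,\dots,b_m,u_1,\dots,u_m$ independent and uniform in $[0,1]$. The point
$$(a,b_1,c_1,\dots,b_m,c_m),\qquad c_j=-b_j-\alpha a+\beta u_j,$$
has density at most $\beta^{-m}$.

Fix one such point, draw another, and write $\delta a$, $\delta b_j$, $\delta c_j$, $\delta u_j$ for the differences. Call $j$ *active* if $\delta b_j$ and $\delta c_j$ have the same sign. In that case
$$|\delta b_j|\le|\delta b_j+\delta c_j|=|\beta\,\delta u_j-\alpha\,\delta a|\le2\alpha.$$

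The two votes of an inactive index cancel. A clash therefore requires two active indices, or one active index whose sign is that of $\delta a$. The first event has probability $O(\alpha^2)$. In the second, $\beta\,\delta u_j-\alpha\,\delta a$ has the sign of $\delta a$, which forces $|\delta a|\le\beta/\alpha$ and $|\delta b_j|\le\beta$. Its probability is thus $O(\beta^2/\alpha)$.

Take $\alpha=cn^{-1/2}$ and $\beta=cn^{-3/4}$ with a small constant $c>0$. Lemmas 2.4 and 2.3 give the exponent $k-3m/4=(5k+3)/8$. ∎

Table 1 collects the values for small committees.

| voters | $M=1$ | $M=3$ | $M=5$ | $M=7$ |
|---|---|---|---|---|
| $3$ | $5/2$ | $3$ | | |
| $5$ | $[7/2,\ 4]$ | $19/4$ | $5$ | |
| $7$ | $[19/4,\ 11/2]$ | $[25/4,\ 13/2]$ | $41/6$ | $7$ |

*Table 1. The limit of $\log t_{k,M}(n)/(n\log n)$, or an interval containing all its limit points.*

### 3.4 Voters and margins cannot be exchanged

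So far the size of the committee has been fixed. Adding two voters with opposite orders changes no margin, so $\mathcal I_{k,M}\subseteq\mathcal I_{k',M'}$ whenever $k\le k'$ and $M\le M'$. There are no other inclusions.

**Theorem 3.5.** *For odd $M\le k$ and odd $M'\le k'$, we have $\mathcal I_{k,M}\subseteq\mathcal I_{k',M'}$ if and only if $k\le k'$ and $M\le M'$.*

The proof needs one example for each parameter. The first does not follow from the sizes of the classes: by Theorem 3.1, for $k\ge11$ the class $\mathcal I_{k,1}$ is much smaller than $\mathcal I_{k-2,k-2}$. We count on a sparse set of pairs instead.

**Lemma 3.6.** *For every odd $k\ge3$, some tournament is $k$-inducible with unit margin but is not $(k-2)$-inducible.*

*Proof.* Take as vertices the $N^3$ affine functions $x\mapsto ax+b$ with $a\in[N]$ and $b\in[N^2]$. For $i\in[k]$, an *$i$-class* consists of the functions with a given value at $i$. Every class has at most $N$ members, and it has exactly $N$ if the value is an integer between $kN+1$ and $N^2$. Join two vertices if they share a class. The resulting graph $H$ has maximum degree less than $kN$.

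Let voter $i$ rank the functions $\ell$ by decreasing value of $(-1)^i\ell(i)$, ordering each $i$-class arbitrarily. By Corollary 2.2, the profile has unit margin, and its tournament follows the chosen order on every class. So the members of $\mathcal I_{k,1}$ induce at least
$$(N!)^{k(N^2-kN)}=N^{(k-o(1))N^3}$$
different orientations of $H$, as $N\to\infty$.

A single voter induces an acyclic orientation of $H$. We use the standard fact that such an orientation is determined by its out-degrees. Indeed, if another orientation had the same out-degrees, the arcs on which the two differ would be balanced at every vertex, and so would contain a directed cycle. Hence $k-2$ voters induce at most
$$(kN)^{(k-2)N^3}=N^{(k-2+o(1))N^3}$$
orientations of $H$ by majority. For large $N$ this is fewer than the number above. ∎

The second example uses a theorem of Fishburn and Graham (1993). Call a linear order on a product of sets of integers *lexicographic* if it compares two points at the first coordinate in which they differ, for some fixed ordering of the coordinates and some fixed direction in each. The theorem states that, for all $M$ and $s$, there is an $N$ such that every linear order on $[N]^M$ is lexicographic on some subgrid $A_1\times\dots\times A_M$ with all $|A_i|=s$.

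Let $T_{M,N}$ be the majority tournament of $M$ voters on $[N]^M$, where voter $i$ prefers a larger $i$-th coordinate and breaks ties in any fixed way.

**Lemma 3.7.** *For all odd $M$ and $K$ there is an $N$ such that every $K$-voter witness for $T_{M,N}$ has an arc of margin at least $M$.*

*Proof.* Take $N$ large enough to apply the theorem $K$ times in succession, ending with a subgrid of side $2$ on which every voter of the witness is lexicographic. Identify this subgrid with $\{-1,1\}^M$, preserving the order in each coordinate.

The points $x$ and $-x$ differ in every coordinate, so each voter compares them by that voter's leading coordinate. The votes for $x$ minus the votes for $-x$ therefore equal $\sum_iw_ix_i$, for integers $w_i$ that do not depend on $x$. By the definition of $T_{M,N}$, this number has the sign of $\sum_ix_i$.

Fix $i$, and choose the other coordinates so that they sum to zero. Changing $x_i$ from $-1$ to $1$ takes $\sum_jw_jx_j$ from a negative value to a positive one, so $w_i\ge1$. The arc from $(1,\dots,1)$ to $(-1,\dots,-1)$ thus has margin $\sum_iw_i\ge M$. ∎

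*Proof of Theorem 3.5.* Sufficiency was noted above. If $k>k'$, the tournament of Lemma 3.6 lies in $\mathcal I_{k,M}$ and is not $k'$-inducible. If $M>M'$, Lemma 3.7 with $K=k'$ gives a member of $\mathcal I_{M,M}\subseteq\mathcal I_{k,M}$ that is not in $\mathcal I_{k',M'}$. ∎

The grids $T_{M,N}$ give specific, though very large, examples for the separations of Theorem 3.3. Theorem 3.5 also excludes, for $k\ge3$, the inclusion $\mathcal I_{k,k}\subseteq\mathcal I_{k+2,1}$ proposed in Conjecture 3 of Chindelevitch and Harutyunyan (2026b).

## 4. Discussion and open problems

Chindelevitch and Harutyunyan (2026b) search at unit margin first, and up to twelve vertices this always finds a five-voter witness. Our results show that this success is confined to short agendas. Unit margin reaches at most a fraction $n^{-(1-o(1))n}$ of the $5$-inducible tournaments on $[n]$, and admitting four-to-one votes still misses almost all of them.

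**Open problem 1 (the exponent).** We have determined the exponent only for $M=k$ and $M=k-2$. For $M\le k-4$ we have not even shown that $\log t_{k,M}(n)/(n\log n)$ converges. The first open case is five voters at unit margin, where both our constructions give $7/2$. Is the limit at unit margin equal to $(5k+3)/8$ for every odd $k\ge5$?

**Open problem 2 (a small example).** Our arguments are asymptotic and give no example of moderate order. What is the least order of a $5$-inducible tournament all of whose five-voter witnesses have a unanimous arc? It is at least $13$, by the census just mentioned.

## Appendix A. Large sets have many clashes

This appendix proves Lemma 2.5. Put $d=M+1$ and $r=(k-M)/2$, so that $\lambda=r/d\le k/4$.

We start from two points that are close in $d$ chosen coordinates. By symmetry, we may assume that the second point does not lose the vote among the other coordinates. We then move it upward in each chosen coordinate without changing any of the other comparisons, and this creates a clash. The difficulty is to choose coordinates in which these moves can be made inside $R$.

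### A.1 A stable subset

Let $q=\lceil n^{(1-\varepsilon)/d}\rceil$. Split $[n]$ into at most $q$ consecutive intervals of length at most $\lceil n/q\rceil$, numbered in increasing order. Let $c_i(x)$ be the number of the interval containing $x_i$, and put $c_J=(c_i)_{i\in J}$ for $J\subseteq[k]$.

The *$J$-fibres* of a non-empty set $U\subseteq[n]^k$ are the classes into which the values of $c_J$ partition it. We say that $J$ *spans* $U$ if $c_{[k]}$ is constant on every $J$-fibre of $U$. For $h\in[k]$, let $w(U,J,h)$ be the least $w$ such that, in every $J$-fibre of $U$, the $h$-th coordinates lie among some $w$ consecutive integers. This *width* is between $1$ and $n$, and it cannot increase when $U$ shrinks.

Among all pairs $(S,B)$ such that $\emptyset\ne S\subseteq R$ and $B$ spans $S$, choose one that maximizes
$$|S|\,\Bigl(n^{|B|}\prod_{J\subseteq[k]}\prod_{h\in[k]}w(S,J,h)\Bigr)^{-\gamma},\qquad\text{where }\gamma=\frac{\varepsilon}{4(k+k2^k)}.$$
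Comparison with $(R,[k])$ gives
$$|S|\ge n^{-\varepsilon/4}|R|.\tag{A.1}$$
Every non-empty $U\subseteq S$ has the following two properties.

**(a)** If $i\in B$ and $c_i$ is constant on every $(B\setminus\{i\})$-fibre of $U$, then $|U|\le n^{-\gamma}|S|$. Indeed, $B\setminus\{i\}$ then spans $U$, and we compare with $(U,B\setminus\{i\})$.

**(b)** If $w(U,J,h)\le\tau\,w(S,J,h)$ for some $J$ and $h$, then $|U|\le\tau^\gamma|S|$. Here we compare with $(U,B)$.

### A.2 Choosing the coordinates

Suppose that $|B|\le k-r$. Since $B$ spans $S$, we would have
$$|S|\le q^{k-r}\lceil n/q\rceil^k=O(n^{k-\lambda+\lambda\varepsilon}).$$
But (A.1) gives $|S|\ge n^{k-\lambda+(k-1/4)\varepsilon}$, a contradiction for large $n$. Hence $|B|\ge k-r+1$.

For each $h\notin B$, choose $i(h)\in B$ to maximize $w(S,B\setminus\{i(h)\},h)$, and call this maximum $w_h$. The number of elements of $B$ that are never chosen is at least
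$$|B|-(k-|B|)\ge k-2r+2=M+2.$$
Let $I$ consist of $d$ of them.

Fix a constant $\theta>0$ with $(2\theta)^\gamma\le1/(2k)$. For each $h\notin I$ we define a label $g_h$ as follows.

- If $h\in B\setminus I$, put $g_h=c_h$.
- If $h\notin B$, split $[n]$ into consecutive intervals of length $\lceil\theta w_h\rceil$, the last possibly shorter. Let $g_h(x)$ be the number of the interval containing $x_h$.

Call $h$ *exact* if $h\notin B$ and $\theta w_h\le1$. In that case $g_h(x)$ determines $x_h$. Write $g=(g_h)_{h\notin I}$, and call a pair $(x,y)$ *separated* if $g_h(x)\ne g_h(y)$ for every $h\notin I$ that is not exact. If $(x,y)$ is separated and $g(y')=g(y)$, then
$$\operatorname{sgn}(y'_h-x_h)=\operatorname{sgn}(y_h-x_h)\quad\text{for all }h\notin I.\tag{A.2}$$

### A.3 Many pairs are separated

Choose $y$ uniformly from $S$, and then choose $x$ uniformly from the $I$-fibre of $S$ containing $y$. The distribution of $(x,y)$ is symmetric.

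Let $h\notin I$ be a coordinate that is not exact. Form $U_h\subseteq S$ by keeping, from each $I$-fibre, a largest subset on which $g_h$ is constant. Conditioning on the fibre gives
$$\Pr[g_h(x)=g_h(y)]\le|U_h|/|S|.$$
We bound this ratio in two cases.

- If $h\in B\setminus I$, then $I\subseteq B\setminus\{h\}$. So $c_h$ is constant on every $(B\setminus\{h\})$-fibre of $U_h$, and (a) bounds the ratio by $n^{-\gamma}$.
- If $h\notin B$, then $I\subseteq B\setminus\{i(h)\}$. So $w(U_h,B\setminus\{i(h)\},h)\le\lceil\theta w_h\rceil\le2\theta w_h$, and (b) bounds the ratio by $(2\theta)^\gamma$.

For large $n$ both bounds are at most $1/(2k)$, so $(x,y)$ is separated with probability at least $1/2$.

Call $x$ *favourable* for $y$ if the two points lie in the same $I$-fibre of $S$, are separated, and satisfy
$$\sum_{h\notin I}\operatorname{sgn}(y_h-x_h)\ge0.$$
By symmetry, our random $x$ is favourable for $y$ with probability at least $1/4$.

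Call an $I$-fibre *large* if it has at least $|S|/(8q^d)$ points. There are at most $q^d$ fibres, so $y$ lies outside the large ones with probability at most $1/8$. Let $S_0$ be the set of points $y$ in large fibres for which at least $1/16$ of the fibre is favourable. Then $1/4\le1/8+1/16+|S_0|/|S|$, so $|S_0|\ge|S|/16$. Every $y\in S_0$ has at least $|S|/(128q^d)$ favourable points.

### A.4 Moving upward

For $i\in I$, an *$i$-step* goes from $y\in S$ to a point $y'\in S$ with
$$g(y')=g(y),\qquad c_{I\setminus\{i\}}(y')=c_{I\setminus\{i\}}(y),\qquad c_i(y')>c_i(y).$$

We claim that a set $U\subseteq S$ with no $i$-step between two of its points satisfies $|U|\le Cn^{-\gamma}|S|$, where $C=(2+1/\theta)^k$.

To see this, consider a $(B\setminus\{i\})$-fibre of $U$. On it, $c_{I\setminus\{i\}}$ is constant, and so is $g_h$ for each $h\in B\setminus I$. For $h\notin B$, the choice of $i(h)$ gives $w(S,B\setminus\{i\},h)\le w_h$, so $g_h$ takes at most $2+1/\theta$ values. The values of $g$ therefore split the fibre into at most $C$ parts. Since there is no $i$-step, $c_i$ is constant on each part. Keeping a largest part of every fibre and applying (a) proves the claim.

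Write $I=\{i_1,\dots,i_d\}$. For $a=1,\dots,d$, let $S_a$ be the set of points of $S_{a-1}$ that can be reached by an $i_a$-step from a point of $S_{a-1}$. There is no $i_a$-step within $S_{a-1}\setminus S_a$. By the claim, for large $n$,
$$|S_d|\ge|S|/16-dCn^{-\gamma}|S|\ge|S|/32.$$

Let $y'\in S_d$. Tracing its steps backward gives a point $y\in S_0$ with $g(y')=g(y)$ and $c_i(y')>c_i(y)$ for every $i\in I$. If $x$ is favourable for $y$, then $c_I(x)=c_I(y)$, so $y'_i>x_i$ for all $i\in I$. By (A.2),
$$\sum_{h=1}^k\operatorname{sgn}(y'_h-x_h)=d+\sum_{h\notin I}\operatorname{sgn}(y_h-x_h)\ge d>M.$$
Thus every point of $S_d$ clashes with at least $|S|/(128q^d)$ points of $S$.

By (A.1), and since $q^d=O(n^{1-\varepsilon})$, the number of ordered pairs in $R$ that clash is at least
$$\frac{|S|^2}{4096\,q^d}\ \ge\ \frac{n^{-\varepsilon/2}|R|^2}{4096\,q^d}\ \ge\ n^{-1+\varepsilon/3}|R|^2$$
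for all sufficiently large $n$. This proves Lemma 2.5. ∎
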